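# Plug-and-Play Diffusion Models Can Be Slower Than Exhaustive Search Under Every Preset Annealing Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play Diffusion Models (PnP-DM) solve Bayesian inverse problems by running a split Gibbs sampler with an annealed coupling parameter. Wu et al. proved an $O(1/K)$ stationarity bound after $K$ iterations, but that bound concerns a constant coupling and the biased target that comes with it. We determine the cost of reaching the true posterior when both Gibbs steps are exact. We consider priors supported in the ball of radius $\sqrt n$ in $\mathbb R^n$, linear forward operators of norm at most one, and Gaussian noise of a fixed level $\sigma\le1$. From the zero initialization, the worst-case number of iterations needed for expected total variation error $\varepsilon$ is $\exp(\Theta(n^{3/2}/\varepsilon))$, for large $n$ and $e^{-cn}\le\varepsilon\le 1/2$. A constant coupling attains this bound. The lower bound covers every schedule chosen independently of the iterates, including random and non-monotone schedules tuned to the prior and the measurement. It holds for typical measurements in a Gaussian denoising problem whose prior has at most $2^n$ atoms, although one call to the prior step solves that problem exactly.

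## 1 Introduction

A linear imaging system observes an unknown image $x\in\mathbb R^n$ through
$$y=Ax+\sigma w,\qquad w\sim\mathcal N(0,I_m).\tag{1}$$
Given a prior $p$, samples from the posterior $\pi:=p(\cdot\mid y)$ describe the uncertainty left by the measurement. A diffusion model for $p$ can sample the posterior of Gaussian denoising at any noise level. PnP-DM, introduced by Wu et al. [1], uses this ability inside a Markov chain for general forward operators.

The chain has a coupling parameter $\rho$. A large $\rho$ lets it move, while a small $\rho$ brings its stationary law close to $\pi$. In practice $\rho$ is therefore annealed. The theory in [1] keeps $\rho$ constant. With exact scores, it bounds a time-averaged Fisher information relative to the stationary process by $O(1/K)$. Xu and Chi [3] show that sufficiently slow annealing is asymptotically consistent for $\pi$. It is natural to hope for both at once: a good schedule that converges to $\pi$ at a polynomial rate in $K$, perhaps with a prefactor exponential in the dimension.

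**Our contributions.** We show that no such guarantee holds for general bounded priors and schedules fixed before the run. We construct a denoising problem on which every such schedule, started at zero, needs $\exp(\Omega(n^{3/2}/\varepsilon))$ iterations to reach total variation error $\varepsilon$. Here $n$ is large and $\varepsilon$ ranges from $e^{-cn}$ to any constant below one. In particular, after $\exp(o(n^{3/2}))$ iterations the output is asymptotically singular to the posterior. Listing the whole support of the prior is faster by a super-exponential factor.

We also prove a matching upper bound, at each fixed noise level, for all priors in the ball of radius $\sqrt n$ and all operators of norm at most one. It uses a constant coupling. Preset annealing can therefore improve the worst-case exponent by at most a constant factor.

## 2 Preliminaries

PnP-DM is an instance of the *Split Gibbs Sampler (SGS)* [2]. At iteration $k$, with $\rho=\rho_k>0$, it performs two steps.

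1. **Likelihood step:** draw $z^{(k)}$ with density proportional to $\exp\big(-\frac{\|y-Az\|^2}{2\sigma^2}-\frac{\|z-x^{(k)}\|^2}{2\rho^2}\big)$.
2. **Prior step:** draw $x^{(k+1)}$ from the law proportional to $\exp\big(-\frac{\|x-z^{(k)}\|^2}{2\rho^2}\big)\,p(\mathrm dx)$.

We assume that both steps are exact. This covers each reverse SDE in [1] when the score and the integration are exact. For constant $\rho$, the stationary law of $x^{(k)}$ is
$$\pi^X_\rho(\mathrm dx)\propto \mathcal N(y;Ax,\sigma^2I+\rho^2AA^T)\,p(\mathrm dx).\tag{2}$$

A *$K$-run*, for $K\ge1$, selects a sequence of at most $K$ couplings, executes it, and returns the last iterate. The sequence may be random, and its law may depend on $p$, $A$, $\sigma$ and $y$. It must be *preset*: given these data, it is independent of the initial draw and of the randomness in the two steps. Returning a uniformly chosen iterate of a chain of length $K$ is one example. We write $\nu$ for the output law given $y$.

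**Existing works related to SGS.** Diffusion priors were combined with SGS in [1, 3, 4]. The non-asymptotic result of [3] uses a constant coupling and is expressed through a spectral gap. Polynomial guarantees for SGS and its variants are known under strong log-concavity and smoothness [5, 6]. Wang, Weare and Dinner [7] remove the bias in (2) by changing the likelihood covariance to $\sigma^2I-\rho^2AA^T$. Our results show that no preset schedule can substitute for such a change. Gupta et al. [8] prove that diffusion posterior sampling requires superpolynomial time if one-way functions exist. Their theorem applies to all algorithms. Ours applies to one algorithm, but it is unconditional and super-exponential, and it holds on an easy problem. Appendix B discusses annealing lower bounds and the sources of the ingredients in our construction.

## 3 Construction

The difficulty is to control all schedules at once. A changing coupling keeps the chain out of equilibrium, so its law need not be near any mixture of the laws (2). We build a prior for which a family of inequalities survives every update, although the posterior violates them. Sections 3.1–3.3 outline the argument for $A=I$ and $\sigma=1$.

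### 3.1 The prior: a hub and codebooks of different sizes

Let $\lambda=\theta n$ for a small constant $\theta$, and let $\Delta=\lceil\sqrt\lambda\rceil$. For $d=1,\dots,\Delta$, codebook $d$ consists of
$$N_d=2^d\lceil e^{2\lambda}\rceil$$
points on the sphere of radius $\sqrt\lambda$. We call these points *leaves*, and we call $x_0=0$ the *hub*. The prior gives mass $1/(\Delta+1)$ to the hub and to each codebook, and it is uniform within each codebook. The leaves are chosen at random and then fixed.

For a leaf $x_i$ in codebook $d_i$, define
$$G_i=\langle y,x_i\rangle-\frac\lambda2,\qquad \ell_i=G_i-\log N_{d_i}=\log\frac{\pi(i)}{\pi(0)}.$$
Under the posterior, $G_i$ fluctuates on the scale $\sqrt\lambda$. As a result, the mass at a typical value of $\ell_i$ is shared among order $\sqrt\lambda$ codebooks.

### 3.2 One iteration: transitions through the hub

Put
$$r=\frac{\rho^2}{1+\rho^2},\qquad\beta=1-r,\qquad s^2=\frac{\beta^2\lambda}{r}.$$
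The log-odds of leaf $i$ against the hub under $\pi_\rho^X$ are
$$h_i=\beta G_i-\log N_{d_i}=\ell_i-rG_i=\beta\ell_i-r\log N_{d_i}.\tag{3}$$
We show that, for every $\rho$, a posterior-typical leaf behaves as if it exchanged mass only with the hub. The exchange rates depend on the leaf only through $h_i$. Among leaves of equal posterior probability, one from a smaller codebook has larger $h_i$. It is therefore entered faster and left more slowly, at every coupling.

### 3.3 Combining the two ingredients

The entrance rate is at most $e^{-s^2/8}$. Over $K$ iterations, steps with $r$ below a threshold $r_*\asymp\lambda/(\log K+\lambda)$ deliver negligible mass. The remaining steps favor codebook $d$ over codebook $d'>d$ by a factor of at least $2^{r_*(d'-d)/2}$, whatever the history of the hub. Since $d'-d$ is typically of order $\sqrt\lambda$, error $\varepsilon$ forces $r_*\sqrt\lambda\lesssim\varepsilon$. This gives $\log K\gtrsim\lambda^{3/2}/\varepsilon$.

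### 3.4 Theoretical results

Let $B_n=\{x\in\mathbb R^n:\|x\|^2\le n\}$, which contains $[-1,1]^n$. We normalize total variation so that $\mathsf{TV}\le1$.

**Theorem 3.1 (lower bound).** *There is a universal constant $c_0>0$ with the following property. For each $\gamma\in(0,1)$ there are $c_\gamma>0$ and $n_\gamma$ such that, for all $n\ge n_\gamma$ and $\sigma\in(0,1]$, some prior $p$ on at most $2^n$ points of $B_n$, including $0$, satisfies the statement below.*

*Take $A=I$ and draw $y$ from (1) with $x\sim p$. With probability at least $1-\gamma$ over $y$, every $K$-run and every $\varepsilon\in[e^{-c_0n},1-\gamma]$ satisfy*
$$\mathsf{TV}(\nu,\pi)\le\varepsilon\quad\Longrightarrow\quad\log K\ge c_\gamma\frac{n^{3/2}}{\varepsilon}.$$
*The run may start from a fresh draw from $p$, or from any fixed atom of $p$, which may depend on $y$.*

The permitted starts include the zero image, which [1] uses for linear problems, and the maximum a posteriori image.

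**Theorem 3.2 (upper bound).** *Let $p$ be supported in $B_n$, and let $\|A\|\le1$ and $\sigma>0$. From any initialization, $K$ iterations with constant coupling $\rho$ give*
$$\mathbb E_y\,\mathsf{TV}(\nu,\pi)\le\underbrace{\frac{\rho^2\sqrt n}{\sigma^2}}_{\text{splitting bias}}+\underbrace{\exp\Big(-\frac{K-1}{2}\,e^{-n/\rho^2}\Big)}_{\text{mixing error}}.$$

Let $\mathrm{err}_K(p,y)$ be the infimum of $\mathsf{TV}(\nu,\pi)$ over $K$-runs started at $0$. Let $K^\star$ be the least $K$ such that $\mathbb E_y\,\mathrm{err}_K(p,y)\le\varepsilon$ for all priors on $B_n$ and all $\|A\|\le1$.

**Corollary 3.3.** *There are universal constants $c,C>0$ such that, for all large $n$, all $\sigma\in(0,1]$ and all $\varepsilon\in[e^{-c_0n},1/2]$,*
$$c\,\frac{n^{3/2}}{\varepsilon}\le\log K^\star\le C\,\frac{n^{3/2}}{\sigma^2\varepsilon}.$$

The proofs are in Appendix A. Theorem 3.1 excludes any uniform bound of the form $\mathbb E_y\mathsf{TV}(\nu,\pi)\le e^{O(n)}K^{-a}$ with a fixed $a>0$, for any preset schedule. This is consistent with [1], whose bound uses a different divergence and a different target. Appendix A.4 extends the lower bound to inpainting, block-average super-resolution and Gaussian mixtures with sufficiently narrow components.

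## 4 Conclusion

For bounded priors and linear measurements at a fixed Gaussian noise level, PnP-DM with the best preset schedule has worst-case complexity $\exp(\Theta(n^{3/2}/\varepsilon))$ in the range of Corollary 3.3. The exponent is the product of a barrier of order $n$ and the inverse of the largest tolerable $\rho^2$, which is of order $\varepsilon/\sqrt n$. A better guarantee must restrict the problem or change the algorithm.

**Limitations.** The constants in the lower bound are very small, so it makes no numerical prediction at practical image sizes. The prior is a worst-case construction, and the two bounds do not match in $\sigma$. The lower bound does not cover couplings or stopping rules that react to the iterates, replica exchange, reweighting, arbitrary initializations outside the support, or the probability flow ODE solver.

## References

[1] Z. Wu, Y. Sun, Y. Chen, B. Zhang, Y. Yue, K. L. Bouman. Principled probabilistic imaging using diffusion models as plug-and-play priors. NeurIPS, 2024. arXiv:2405.18782.

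[2] M. Vono, N. Dobigeon, P. Chainais. Split-and-augmented Gibbs sampler: application to large-scale inference problems. *IEEE Trans. Signal Process.*, 2019.

[3] X. Xu, Y. Chi. Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction. arXiv:2403.17042.

[4] F. Coeurdoux, N. Dobigeon, P. Chainais. Plug-and-play split Gibbs sampler: embedding deep generative priors in Bayesian inference. 2023.

[5] M. Vono, D. Paulin, A. Doucet. Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *JMLR*, 2022.

[6] D. H. Nguyen, D. D. Nguyen. Kinetic Langevin meets split Gibbs. arXiv:2610.10187.

[7] W. Wang, J. Weare, A. R. Dinner. Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642.

[8] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

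[9] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.

[10] R. Holley, D. Stroock. Simulated annealing via Sobolev inequalities. *Comm. Math. Phys.*, 1988.

[11] Z. Chen, D. Mikulincer, D. Reichman, A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.

[12] D. Woodard, S. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.*, 2009.

[13] D. McBride, P. Khandagale, C. Garcia-Cardona, Y. T. Lin. Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081.

[14] I. Ali, M. H. Khan, S. Ahmad. A finite-rate selection law for annealed Gibbs sampling. arXiv:2611.29041.

[15] J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France*, 1992.

[16] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

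[17] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[18] Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

[19] Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

## Appendix A. Theory

### A.1 The hard prior and its transition kernel

Dividing $x,y,z,\rho$ by $\sigma$ reduces Theorem 3.1 to $\sigma=1$. Scaling the prior back keeps it in $B_n$ because $\sigma\le1$. We use the notation of Sections 3.1–3.2, with
$$\theta=10^{-18},\qquad\eta=10^{-8},\qquad\delta=e^{-\lambda/4},\qquad q=e^{-\lambda/10^4},\qquad\zeta=e^{-\lambda/10^5}.$$
Throughout A.1–A.2, $n$ is large and each $o(1)$ is bounded by a null sequence depending only on $n$. The number of leaves is at most $e^{2.1\lambda}<2^n-1$, and $2\lambda\le\log N_d\le2.1\lambda$.

Call leaf $i$ *typical* if $\lambda/3\le G_i\le\lambda$. Write $\bar\ell_i=\delta\lfloor\ell_i/\delta\rfloor$ and
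$$Z(\beta)=\sum_{\text{leaves }i}e^{\beta G_i}/N_{d_i},\qquad\text{so that}\qquad\pi(i)=\frac{e^{\ell_i}}{1+Z(1)}.$$

**Lemma A.1 (choice of the leaves).** *The leaves can be chosen so that, with probability $1-o(1)$ over $y$, the following hold.*

- **(P1)** *$|\langle x_i,x_j\rangle|\le\eta\lambda$ for distinct leaves.*
- **(P2)** *$|\langle y,x_i\rangle|\le3\lambda$ for all leaves.*
- **(P3)** *$Z(\beta)\le\exp(-(1-\beta)\lambda/8+2\theta\lambda)$ for all $\beta\in[1/4,1]$.*
- **(P4)** *Typical leaves have posterior mass $1-o(1)$. For every $W\ge0$ and every family of sets $D(u)\subseteq\{1,\dots,\Delta\}$, $u\in\delta\mathbb Z$, with $|D(u)|\le W$,*
$$\pi\{i\text{ typical}:d_i\in D(\bar\ell_i)\}\le 2W/\Delta+o(1).$$

*Proof.* Draw the leaves independently and uniformly on the sphere. Let $x$ denote one such draw, and put $G=\langle y,x\rangle-\lambda/2$ and $M=M(y)=\mathbb Ee^G$. We first fix $y$ in the set
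$$\mathcal Y=\{y:\ n\le\|y\|^2\le(1+2\theta)n,\ \ M(y)\ge\Delta^{-1/2}\}$$
and show that (P1)–(P4) hold with probability $1-o(1)$ over the leaves.

*Step 1: (P1)–(P3).* A uniform unit vector $U$ and a fixed unit vector $e$ satisfy $\mathbb E\exp(t\langle e,U\rangle)\le\exp(t^2/2n)$. Hence $\mathbb P(|\langle e,U\rangle|>t)\le2\exp(-nt^2/2)$. By union bounds, (P1) fails with probability at most $2e^{4.2\lambda-n\eta^2/2}$, and (P2) fails with probability at most $2e^{2.1\lambda-4\lambda}$. Both are $o(1)$. Also,
$$\mathbb EZ(\beta)\le\Delta\exp\big(-\beta(1-\beta)\lambda/2+\theta\lambda\big).$$
Markov's inequality gives (P3) at $\beta=1/4$ and $\beta=1$, except with probability $2\Delta e^{-\theta\lambda}$. Convexity of $\log Z$ gives it in between.

*Step 2: the tilted law of $G$.* Let $f$ be the density of $G$ after reweighting by $e^G/M$. With $V=\lambda\|y\|^2$, we have $f(t-\lambda/2)\propto e^{\psi(t)}$ on $|t|<\sqrt V$, where
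$$\psi(t)=t+\frac{n-3}2\log\Big(1-\frac{t^2}V\Big),\qquad-\psi''(t)=\frac{(n-3)(V+t^2)}{(V-t^2)^2}.$$
Thus $-\psi''\ge1/(2\lambda)$ everywhere, and $-\psi''\le2/\lambda$ on $|t|\le2\lambda$. Moreover $\psi'(0.9\lambda)>0>\psi'(1.1\lambda)$. At the maximizer $t_0$,
$$\int e^{\psi-\psi(t_0)}\ge\int_{-\sqrt\lambda}^{\sqrt\lambda}e^{-v^2/\lambda}\,\mathrm dv\ge\sqrt\lambda.$$
It follows that $f$ is unimodal, with a mode $g_0\in(0.4\lambda,0.6\lambda)$, and
$$f(g)\le\lambda^{-1/2}e^{-(g-g_0)^2/(4\lambda)}.\tag{4}$$
In particular, $f$ gives mass $1-o(1)$ to $[\lambda/3,\lambda]$.

*Step 3: (P4).* Let $Z_{u,d}$ be the sum of $e^{\ell_i}$ over typical leaves with $(\bar\ell_i,d_i)=(u,d)$. Its mean is $M\mu_{u,d}$, where $\mu_{u,d}$ is the mass that $f$ gives to
$$[\lambda/3,\lambda]\cap[u+\log N_d,\ u+\delta+\log N_d).$$
The contributions of the leaves are independent and lie in $[0,e^{-\lambda}]$, so $\operatorname{Var}Z_{u,d}\le e^{-\lambda}M\mu_{u,d}$. At most $\Delta\lambda/\delta$ pairs $(u,d)$ have $\mu_{u,d}>0$. By Cauchy–Schwarz,
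$$\mathbb E\sum_{u,d}|Z_{u,d}-M\mu_{u,d}|\le\sqrt{\Delta\lambda/\delta}\,\sqrt{e^{-\lambda}M\Delta}=o(M\Delta).$$
By (4), the sum of $e^{\ell_i}$ over atypical leaves also has mean $o(M\Delta)$. By Markov's inequality, both sums are $o(M\Delta)$ with probability $1-o(1)$. Since $M\Delta\ge\sqrt\Delta$, on this event
$$1+Z(1)=(1+o(1))M\Delta,\qquad\sum_{u,d}\Big|\frac{Z_{u,d}}{1+Z(1)}-\frac{\mu_{u,d}}\Delta\Big|=o(1).\tag{5}$$
This gives the first claim of (P4). A unimodal density satisfies $\int\sup_{0\le t\le L}f(v+t)\,\mathrm dv=1+L\sup f$. Therefore
$$\sum_u\sum_{d\in D(u)}\mu_{u,d}\le W\int\max_df(v+\log N_d)\,\mathrm dv\le W\Big(1+\frac{\Delta\log2}{\sqrt\lambda}\Big)\le2W.$$
Together with (5), this gives the second claim.

*Step 4: drawing $y$ from the model.* Let $\varphi$ be the standard Gaussian density. Given the leaves, $y$ has density $\varphi(y)(1+Z(1))/(1+\Delta)$. The function $\varphi M$ is the density of $x+w$. Under it, $\|y\|^2/n\to1+\theta$ in probability, and the event $M<\Delta^{-1/2}$ has probability at most $\Delta^{-1/2}$. Hence $\int_{\mathcal Y}\varphi M=1-o(1)$.

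By Steps 1–3, (5) and Fubini's theorem, the probability of (P1)–(P4) over $y$, averaged over the leaves, is at least $(1-o(1))\int_{\mathcal Y}\varphi M=1-o(1)$. Some choice of leaves attains at least this average. ∎

Fix these leaves and a measurement $y$ satisfying (P1)–(P4). By (3) and (P2), at every coupling,
$$-6\lambda\le h_j\le\lambda\ \text{ for all leaves }j,\qquad -2.1\lambda\le h_i\le\ell_i\le-\lambda\ \text{ for typical }i.\tag{6}$$

From the atom $x_i$, the likelihood step returns $z=\beta x_i+ry+\sqrt r\,\xi$ with $\xi\sim\mathcal N(0,I)$. Put $v_j=\beta x_j/\sqrt r$ and $h_0=0$, so that $\|v_j\|=s$ for leaves. Since $1/\rho^2=\beta/r$, the prior step chooses atom $j$ with probability proportional to
$$\exp\big(h_j+\langle v_i+\xi,v_j\rangle-\|v_j\|^2/2\big).$$
Define $L_j=\exp(\langle\xi,v_j\rangle-\|v_j\|^2/2)$, $X_j=e^{h_j}L_j$ and $S=\sum_{j\ge0}X_j$, and note that $X_0=1$. Shifting $\xi$ by $v_i$ is the same as reweighting by $L_i$. The transition kernel is therefore
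$$P(i,j)=\mathbb E[L_iX_j/S],\qquad\text{and}\qquad e^{h_i}P(i,j)=e^{h_j}P(j,i).\tag{7}$$

If there were only one leaf, with log-odds $h$, its entrance and exit probabilities would be
$$a(h)=\mathbb E\frac{e^hL}{1+e^hL},\qquad b(h)=\mathbb E\frac{L}{1+e^hL}=e^{-h}a(h),$$
where $L=e^{s\xi_1-s^2/2}$ and $\xi_1\sim\mathcal N(0,1)$. Both functions take values in $(0,1)$ and depend on the coupling through $s$.

**Lemma A.2 (two-state rates).**

1. *The function $a$ is increasing and $b$ is decreasing. Shifting $h$ by $t$ changes each by a factor between $e^{-|t|}$ and $e^{|t|}$.*
2. *If $h'\le h\le0$, then $a(h)\ge e^{(h-h')/2}a(h')$.*
3. *If $h\le0$, then $a(h)\le e^{-s^2/8}$, $\ b(h)\ge\frac12e^{-s^2/8-s/2}$, and $\ b(h)\ge1-e^{h+s^2}$.*

*Proof.* Monotonicity is immediate, and the rest of part 1 follows from $a=e^hb$. Reweighting by $e^{s^2/8}\sqrt L$ shifts $\xi_1$ by $s/2$, which gives
$$a(h)=e^{h/2-s^2/8}J(h),\qquad J(h)=\mathbb E\frac1{2\cosh((h+s\xi_1)/2)}.$$
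The function $J$ is a convolution of even log-concave functions. It is therefore even and log-concave, and hence nondecreasing on $(-\infty,0]$. This proves part 2. The inequalities $1\le\cosh t\le e^{|t|}$ and Jensen's inequality give $\frac12e^{-(|h|+s)/2}\le J(h)\le\frac12$, which yields the first two bounds of part 3. Finally, $1-b(h)=\mathbb E[e^hL^2/(1+e^hL)]\le e^{h+s^2}$. ∎

The errors in the next lemma are proportional to the exit probability. This is what keeps them from accumulating over a super-exponential number of iterations.

**Lemma A.3 (reduction to the hub).** *Let $i$ be typical and let $\rho>0$ be arbitrary. With $a=a(h_i)$ and $b=b(h_i)$,*
$$b\le1-P(i,i)\le(1+q)b,\tag{8}$$
$$|P(0,i)-a|\le qe^{\ell_i}b,\qquad P(j,i)\le qe^{\ell_i}b\ \text{ for every leaf }j\ne i.\tag{9}$$

*Proof.* Let $T=S-1-X_i$. The probability of moving from $i$ to another leaf is $Q=\mathbb E[L_iT/S]$. We have $1-P(i,i)=\mathbb E[L_i(1+T)/S]$ and $\frac1S\le\frac1{1+X_i}\le\frac{1+T}S$. Hence
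$$b\le1-P(i,i)\le b+Q,\qquad0\le a-P(0,i)=\mathbb E\frac{X_iT}{(1+X_i)S}\le e^{h_i}Q.\tag{10}$$

*Case 1: $r\le10^{-3}$.* Here $s^2\ge900\lambda$. For a leaf $j\ne i$ we have $X_iX_j/S\le\frac12\sqrt{X_iX_j}$. By (7), (6) and (P1),
$$P(i,j)\le\tfrac12e^{(h_j-h_i)/2}e^{-\|v_i-v_j\|^2/8}\le\tfrac12e^{3.5\lambda-(1-\eta)s^2/4}.$$
The last bound also holds for $P(j,i)$. By Lemma A.2(3), both probabilities are at most
$$b\exp\big(3.5\lambda-(1-2\eta)s^2/8+s/2\big)\le e^{-80\lambda}b.$$
Summing over $j$ gives $Q\le e^{-77\lambda}b$. Now (8) and (9) follow from (10) and (6).

*Case 2: $r>10^{-3}$.* Here $s^2\le10^3\lambda$, so $t=\langle v_i,v_j\rangle$ satisfies $|t|\le10^{-5}\lambda$ for each leaf $j\ne i$. Reweighting by $L_j$ multiplies $L_i$ by $e^t$. By Lemma A.2(1),
$$P(i,j)\le e^{h_j}\,\mathbb E\frac{L_iL_j}{1+X_i}=e^{h_j-h_i}a(h_i+t)\le e^{h_j+10^{-5}\lambda}\,b.\tag{11}$$
By (7), $P(j,i)\le e^{h_i+10^{-5}\lambda}b$. Also $0\le P(0,i)\le a=e^{h_i}b$. Since $h_i=\ell_i-rG_i\le\ell_i-\lambda/3000$, we obtain (9).

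It remains to prove the upper bound in (8). If $r\le3/4$, summing (11) and applying (P3) gives
$$Q/b\le e^{10^{-5}\lambda}Z(\beta)\le\exp\big((10^{-5}-1.25\cdot10^{-4}+2\theta)\lambda\big)\le q,$$
and we conclude by (10). If $r>3/4$, then $s^2\le\lambda/12$. Lemma A.2(3) and (6) give $b\ge1-e^{-11\lambda/12}$, so $(1+q)b\ge1$. ∎

### A.2 Proof of Theorem 3.1

We first establish the inequalities that hold for all schedules. Set
$$r_*=\frac{\lambda}{16(\log K+3\lambda)}\le\frac1{48}.$$

**Lemma A.4 (comparison of codebooks).** *Let $\nu$ be the output law of a $K$-run started as in Theorem 3.1. There is a function $F(u,d)\ge0$, defined for $u\le0$ and $1\le d\le\Delta$, such that*
$$F(u,d)\ge2^{r_*(d'-d)/2}F(u,d')\quad\text{whenever }d<d',\tag{12}$$
$$|\nu(i)-F(\bar\ell_i,d_i)|\le\zeta\,\pi(i).\tag{13}$$
*Inequality (13) holds for every typical leaf $i$, except possibly the starting atom when the start is fixed.*

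*Proof.* Both conclusions are preserved by averaging over schedules, so we may assume that the schedule is deterministic. A subscript $k$ denotes the value at step $k$, and $\nu_k$ is the law of $x^{(k)}$. Put
$$H_k=H_k(u,d)=\beta_ku-r_k\log N_d\le0.$$
Define $F_0=0$ and
$$F_{k+1}(u,d)=\big(1-b_k(H_k)\big)F_k(u,d)+\mathbf 1\{r_k\ge r_*\}\,\nu_k(0)\,a_k(H_k).$$
Let $F$ be the final value. The recursion uses the true hub mass $\nu_k(0)$, which we never need to estimate.

For $d<d'$ we have $H_k(u,d)-H_k(u,d')=r_k(d'-d)\log2$. By Lemma A.2(1), the factor $1-b_k(H_k)$ is larger for $d$ than for $d'$. By Lemma A.2(2), the added term for $d$ is at least $2^{r_*(d'-d)/2}$ times the added term for $d'$. Induction proves (12).

Now fix $i$ as in (13), and take $(u,d)=(\bar\ell_i,d_i)$. Consider step $k$. By (3), $h_i-\delta\le H_k\le h_i\le\ell_i$. Write $a,b$ for the rates at $h_i$, and $\bar a,\bar b$ for the rates at $H_k$. Since $\bar a\le e^{\ell_i}\bar b$ at every step, induction gives $F_k\le e^{\ell_i}$. Since $e^\delta\le1+q$, Lemma A.2(1) gives
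$$b\le\bar b\le(1+q)b,\qquad|\bar a-a|\le qe^{\ell_i}b.$$
Let $O=1-P_k(i,i)$ be the true exit probability, and let $I=\sum_{j\ne i}\nu_k(j)P_k(j,i)$ be the true inflow. By Lemma A.3,
$$O\ge b,\qquad|O-\bar b|\le qb,\qquad|I-\nu_k(0)\bar a|\le2qe^{\ell_i}b.$$
If $r_k<r_*$, then $s_k^2\ge\lambda/(2r_*)=8(\log K+3\lambda)$. In that case Lemma A.2(3) gives $\bar a\le e^{-3\lambda}/K$.

The difference $E_k=\nu_k(i)-F_k$ satisfies
$$E_{k+1}=(1-O)E_k+(\bar b-O)F_k+\big(I-\nu_k(0)\bar a\big)+\mathbf 1\{r_k<r_*\}\,\nu_k(0)\bar a.$$
Consequently,
$$|E_{k+1}|\le(1-b)|E_k|+3qe^{\ell_i}b+e^{-3\lambda}/K.$$
For a fixed start, $E_0=0$. For a draw from the prior, $0\le E_0\le1/N_{d_i}\le e^{\ell_i-\lambda/3}\le qe^{\ell_i}$. Induction now gives $|E_k|\le3qe^{\ell_i}+ke^{-3\lambda}/K$. By (6) and (P3), for all $k\le K$,
$$|E_k|\le4qe^{\ell_i}=4q(1+Z(1))\,\pi(i)\le8qe^{2\theta\lambda}\pi(i)\le\zeta\,\pi(i).\qquad∎$$

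*Proof of Theorem 3.1.* Take $c_0=\theta/10^5$, so that $e^{-c_0n}=\zeta$. Write $R_i=\nu(i)/\pi(i)$. For $\zeta<\alpha\le\alpha'$, put
$$\tau=\delta+\log\frac{\alpha'+\zeta}{\alpha-\zeta}.$$
Suppose that leaves $i$ and $j$ satisfy (13), share the value $\bar\ell_i=\bar\ell_j=u$, and have $R_i,R_j\in[\alpha,\alpha']$. Then $\pi(i)\le e^\delta\pi(j)$, so (13) gives $0<F(u,d_i)\le e^\tau F(u,d_j)$. By (12) and symmetry, $|d_i-d_j|\le3\tau/r_*$.

For each $u$, such leaves therefore belong to at most $1+3\tau/r_*$ codebooks. A typical starting atom has posterior mass at most $e^{-\lambda}$. Applying (P4), we obtain
$$\pi\{\alpha\le R\le\alpha'\}\le\frac{96\,\tau\,(\log K+3\lambda)}{\lambda^{3/2}}+o(1).\tag{14}$$
Assume now that $\mathsf{TV}(\nu,\pi)\le\varepsilon$.

*Case $\zeta\le\varepsilon\le1/10$.* Since $\sum_i\pi(i)|R_i-1|\le2\varepsilon$, Markov's inequality gives $\pi\{|R-1|\le4\varepsilon\}\ge1/2$. For this interval,
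$$\tau\le\varepsilon+\log\frac{1+5\varepsilon}{1-5\varepsilon}\le15\varepsilon.$$
Once the $o(1)$ in (14) is below $1/4$, we get $\log K+3\lambda\ge\lambda^{3/2}/(5760\,\varepsilon)$.

*Case $1/10<\varepsilon\le1-\gamma$.* We have $\sum_i\min(\pi(i),\nu(i))\ge\gamma$. Atoms with $R<\gamma/4$ contribute at most $\gamma/4$ to this sum, and so do atoms with $R>4/\gamma$. Hence $\pi\{\gamma/4\le R\le4/\gamma\}\ge\gamma/2$. For large $n$, this interval has $\tau\le\log(64/\gamma^2)$, and the $o(1)$ in (14) is below $\gamma/4$. Thus
$$\log K+3\lambda\ge\frac{\gamma\,\lambda^{3/2}}{384\log(64/\gamma^2)}.$$

In both cases, $3\lambda$ is at most half of the right-hand side once $n\ge n_\gamma$. Since $\lambda=\theta n$, we obtain $\log K\ge c_\gamma n^{3/2}/\varepsilon$. Increasing $n_\gamma$ if necessary, (P1)–(P4) hold with probability at least $1-\gamma$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

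*Proof of Theorem 3.2.* We bound the bias first. Let $\mathbb P$ be the joint law of $(x,y)$ in (1). Let $\mathbb Q$ be the joint law with noise covariance $\sigma^2(I+B)$, where $B=\rho^2AA^T/\sigma^2$. Their conditional laws given $y$ are $\pi$ and $\pi_\rho^X$. By the triangle inequality,
$$\mathbb E_y\mathsf{TV}(\pi,\pi^X_\rho)\le\mathsf{TV}(\mathbb P,\mathbb Q)+\mathsf{TV}(\mathbb P_y,\mathbb Q_y)\le2\,\mathsf{TV}(\mathbb P,\mathbb Q),$$
where $\mathbb P_y$ and $\mathbb Q_y$ are the $y$-marginals. Moreover,
$$\mathsf{KL}(\mathbb Q\|\mathbb P)=\tfrac12\operatorname{tr}\big(B-\log(I+B)\big)\le\tfrac14\|B\|_F^2.$$
The matrix $B$ has rank at most $n$. By Pinsker's inequality, the expected bias is at most $\|B\|_F\le\rho^2\sqrt n/\sigma^2$.

Next we bound the mixing error. The likelihood step is Gaussian with precision $\Lambda\succeq\rho^{-2}I$. Its means from $x,x'\in B_n$ differ by $\Lambda^{-1}(x-x')/\rho^2$. Their squared Mahalanobis distance is thus at most $4n/\rho^2$, and the two Gaussians have Bhattacharyya coefficient at least $e^{-n/(2\rho^2)}$. Le Cam's inequality $\int\min(g,g')\ge\frac12(\int\sqrt{gg'})^2$ shows that they overlap in mass at least $\frac12e^{-n/\rho^2}$.

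Each iteration therefore contracts total variation between laws on $B_n$ by the factor $1-\frac12e^{-n/\rho^2}$. The first iteration places the chain in $B_n$, and $\pi^X_\rho$ is stationary. The triangle inequality completes the proof. ∎

*Proof of Corollary 3.3.* For the upper bound, apply Theorem 3.2 with
$$\rho^2=\frac{\sigma^2\varepsilon}{2\sqrt n},\qquad K=1+\big\lceil2e^{n/\rho^2}\log(2/\varepsilon)\big\rceil.$$
For the lower bound, take the prior of Theorem 3.1 with $\gamma=1/4$. Suppose that $\mathbb E_y\mathrm{err}_K(p,y)\le\varepsilon$. Then some $y$ in the event of that theorem has $\mathrm{err}_K(p,y)\le4\varepsilon/3$. For this $y$, some $K$-run has error at most $3\varepsilon/2\le3/4$, and the theorem applies. ∎

### A.4 Discussion

**Other forward operators.** Suppose that $AA^T=\kappa^2I_m$ and $\sigma\le\kappa$. Inpainting and block-average super-resolution have operators of this form. Take the $m$-dimensional hard prior for noise level $\sigma/\kappa$, and embed it in $\mathbb R^n$ by the isometry $A^T/\kappa$. The component of $z$ in $\ker A$ does not affect the prior step. The other component follows the denoising chain with measurement $y/\kappa$. Theorem 3.1 therefore holds for $A$, with $m$ in place of $n$.

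**Smooth priors.** The priors in [1] have densities. For any given iteration budget, our lower bound transfers to a Gaussian mixture with sufficiently narrow components.

**Proposition A.5.** *Let $A=I$, let $p$ have finite support containing $0$, and let $p_t=p*\mathcal N(0,t^2I)$. For each fixed $K$,*
$$\liminf_{t\to0}\ \mathbb E_y\,\mathrm{err}_K(p_t,y)\ge\mathbb E_y\,\mathrm{err}_K(p,y),$$
*where each expectation uses the corresponding prior.*

*Proof.* Fix $y$. Under $p_t$, the prior step picks an atom $x_j$ with probability proportional to $p(x_j)\exp\big(-\frac{\|z-x_j\|^2}{2(\rho^2+t^2)}\big)$. It then draws from
$$\mathcal N\Big(x_j+\frac{t^2(z-x_j)}{\rho^2+t^2},\ \frac{t^2\rho^2}{\rho^2+t^2}I\Big).$$
Let $t\to0$, let the current state tend to an atom $x_i$, and let $\rho\to\bar\rho\in[0,\infty]$. If $\bar\rho=0$, then $z$ and the next state tend to $x_i$ in probability. If $\bar\rho>0$, then $z$ converges in law, and the law of the next state tends to $P(i,\cdot)$ at coupling $\bar\rho$, read as $p$ when $\bar\rho=\infty$. The chain for $p$ has the same limits.

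Round each output to its nearest atom. By compactness of $[0,\infty]$ and induction on the steps, the rounded output law under $p_t$ converges in total variation to the output law under $p$, uniformly over $K$-runs. The rounded posterior converges to $\pi$. Rounding cannot increase total variation, so $\liminf_{t\to0}\mathrm{err}_K(p_t,y)\ge\mathrm{err}_K(p,y)$. The density of $y$ converges pointwise, and Fatou's lemma finishes the proof. ∎

**The corrected likelihood step.** With the covariance correction of [7], $\|A\|\le1$ and $\rho^2=\sigma^2/2$, the stationary law is exactly $\pi$. The contraction argument in A.3 applies unchanged. It shows that $O(e^{2n/\sigma^2}\log(1/\varepsilon))$ iterations suffice for every prior on $B_n$ and every $\varepsilon\le1/2$. At fixed $\sigma$, the correction thus gains a super-exponential factor in the worst case over the best preset schedule for the original algorithm.

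## Appendix B. Additional related works

**Limits of annealing.** The link between barrier heights and logarithmic cooling is classical [9, 10], and our threshold $r_*$ is an instance of it. Exponential lower bounds are known for simulated annealing on independent sets under arbitrary temperature sequences [11], and for simulated and parallel tempering [12]. Recent works study metastability of annealed Langevin-type dynamics [13] and the mode weights produced by annealed Gibbs sampling [14]. These results concern other chains. In PnP-DM the parameter that controls mobility must tend to zero to remove a bias of order $\rho^2\sqrt n$, which produces the additional factor $\sqrt n/\varepsilon$ in the exponent.

**Ingredients of the construction.** The exchange of mass through a hub resembles Bouchaud's trap model [15]. Step 3 of Lemma A.1 is a soft-covering argument in the style of Wyner [16], and the mixing bound in A.3 is a standard Doeblin–Dobrushin argument. Random codebooks appear in query lower bounds for unconditional diffusion sampling [17]. Codebooks of geometrically increasing sizes are used for that purpose in [18, 19]. Here the different sizes supply images of equal posterior probability that every positive coupling ranks in the same order.
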